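# The iteration number of a two-level domain decomposition algorithm for obstacle problems with random load

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the number of iterations that the two-level domain decomposition algorithm of Xie, Sun and Zeng needs to solve exactly the linear complementarity problem for the discrete Laplacian on a cubic grid with $n$ nodes. The outer approximation starts from zero, and the entries of the load are bounded, independent and identically distributed. All bounds hold with probability tending to one. If the load has negative mean and a bounded density that is bounded away from zero near the origin, the iteration number has exact order $\sqrt{\log n}$ in every dimension $d\ge3$. In the plane its order is strictly larger, and lies between $\sqrt{\log n\,\log\log n}$ and $\sqrt{\log n}\,\log\log n$. For planar loads with positive mean that are not almost surely positive, the exact order is $\sqrt{\log n}$.

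## 1 Introduction

Let $d\ge2$, $N=\{1,\dots,m\}^d$ and $n=m^d$. We study the linear complementarity problem (LCP)

$$u\ge0,\qquad F(u)\ge0,\qquad u^TF(u)=0, \tag{1.1}$$

where $F(u)=Au-f$, the vector $f\in R^n$ is the load, and

$$(Av)(x)=2d\,v(x)-\sum_{y\sim x}v(y),\qquad v=0\text{ outside }N.$$

Here $y\sim x$ means that $x$ and $y$ are neighbours in $\mathbb Z^d$. The usual factor $h^{-2}$ does not affect iteration numbers and is omitted.

Building on Tarvainen's method [2], Xie, Sun and Zeng [1] proposed a two-level domain decomposition algorithm (TLDD) that encloses the coincidence set between an inner and an outer approximation. They proved finite termination. Their test problem is (1.1) with $d=2$ and a load equal to $1/2$ on one half of the square and $-1/2$ on the other. The reported iteration numbers grow roughly in proportion to $m$. We ask how long the algorithm runs when the positive and negative entries of the load are scattered at random instead.

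The outer sequence of TLDD is that of Chandrasekaran's algorithm [3], which is also an instance of the primal-dual active set method [4] and of Howard's algorithm [5]. It reaches the solution after $K\le n$ linear systems. Papadopoulos and Hintermüller [6] proved that the active set of an obstacle problem is peeled layer by layer, and observed iteration numbers proportional to $m$. Related methods for PageRank are analyzed in [7, 8], with bounds for approximate solutions and worst-case data. For independent loads, the solution of (1.1) is a multiple of the odometer of a random divisible sandpile, a model studied in [9]. We know of no earlier analysis of $K$ for such loads.

Let the entries of $f$ be independent, with a fixed bounded law of mean $\mu$. We prove that the following bounds hold with probability tending to one.

- If $\mu<0$ and the law has a bounded density that is bounded away from zero near $0$, then
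$$c\sqrt{\log n}\le K\le C\sqrt{\log n}\qquad(d\ge3),$$
$$c\sqrt{\log n\,\log\log n}\le K\le C\sqrt{\log n}\,\log\log n\qquad(d=2).$$
- If $d=2$, $\mu<0$ and the load takes exactly the two values $\pm1/2$, then $K\ge c\log n/\log\log n$. Thus the planar upper bound can fail without a density.
- If $d=2$, $\mu>0$ and the load is nonpositive with positive probability, then $c\sqrt{\log n}\le K\le C\sqrt{\log n}$.

The upper bounds for $\mu<0$ come from two competing facts. Residuals decay quickly when few indices change per step, while random data allow only a few indices to change with a small residual. We prove the first fact by counting records of a random walk, using the classical splitting of a path at its maximum (compare [10]). The second uses the deferred-decision argument of smoothed analysis (compare [11]). The additional factor in the planar lower bound comes from rare regions shaped like an exponential horn.

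Section 2 gives the preliminaries and the algorithm. Sections 3 and 4 prove the upper and lower bounds for negative mean. Section 5 treats positive mean.

## 2 Preliminaries and the outer approximation algorithm

Throughout, the $f(x)$ are independent with a common law that does not depend on $m$. By scaling we assume $|f(x)|\le1$. Positive constants $c,C$ depend only on $d$ and this law, and $m$ is large. *With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$. We write $Q(z,s)=\{x\in\mathbb Z^d:|x-z|_\infty\le s\}$.

For finite $D\subset\mathbb Z^d$, let $u_D$ solve (1.1) with $D$ in place of $N$. It is the least *supersolution*, that is, the least $v\ge0$ with $F(v)\ge0$ on $D$ [12, Section 3.11]. Hence it is nondecreasing in $D$ and in $f$. Put $u=u_N$ and $N^+=\{u>0\}$.

Let $X_s$ be simple random walk, with law $P_x$ and expectation $E_x$ when started at $x$. Let $\Gamma_D$ be the inverse of the matrix $A$ on $D$, extended by zero. We use the following standard facts [13, 14].

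**(F1)** $2d\,\Gamma_D(x,y)$ is the expected number of visits to $y$ before leaving $D$. For $z\notin D$, the sum $\sum_{y\sim z}\Gamma_D(x,y)$ is the probability of leaving $D$ at $z$. Also $\Gamma_D(x,y)\le\Gamma_D(y,y)$, and the latter is at most the graph distance from $y$ to $\mathbb Z^d\setminus D$.

**(F2)** $P_x(X_s=y)\le Cs^{-d/2}$ and $P_x(\max_{i\le s}|X_i-x|\ge a\sqrt s)\le Ce^{-ca^2}$.

**(F3)** (Hoeffding) $\mathbb P\big(|\sum_y\alpha_y(f(y)-\mu)|\ge a\big)\le2\exp\big(-a^2/(2\sum_y\alpha_y^2)\big)$.

**Algorithm 2.1** (Outer approximation) Set $w^0=0$. For $j=0,1,\dots$, do the following.

Step 1: If $F(w^j)\ge0$, set $K=j$ and stop.

Step 2: Let $L^j=\{x\in N:w^j(x)>0\text{ or }F_x(w^j)<0\}$ and $w^{j+1}=\Gamma_{L^j}f$.

After termination we regard the sequences as constant, with $L^j=N^+$.

**Lemma 2.1** *We have $0\le w^j\le w^{j+1}\le u$, $w^K=u$, and*

$$L^j=\Big\{x\in N:f(x)+\sum_{y\sim x}w^j(y)>0\Big\}=\{w^{j+1}>0\}\subseteq N^+. \tag{2.1}$$

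*If the algorithm is run on $D\subseteq N$, its $j$th index set is contained in $L^j$.*

*Proof* Inductively, $w^j\ge0$ and $F(w^j)=0$ where $w^j>0$. Therefore

$$w^{j+1}-w^j=\Gamma_{L^j}\max\{-F(w^j),0\}. \tag{2.2}$$

This is nonnegative, and positive at the new indices. The vector $u-w^{j+1}$ is superharmonic on $L^j$ and nonnegative elsewhere, so $w^{j+1}\le u$. The identity $f(x)+\sum_{y\sim x}w^j(y)=2d\,w^j(x)-F_x(w^j)$ gives (2.1). At termination $w^K$ satisfies (1.1).

For the run $\hat w^j$ on $D$, the inequality $\hat w^j\le w^j$ implies $\hat L^j\subseteq L^j$ by (2.1). The maximum principle then gives $\hat w^{j+1}\le w^{j+1}$. □

**Remark 2.1** In TLDD [1, Algorithm 2.2], the outer iterate is also set to zero wherever the inner iterate vanishes. This has no effect. The two inner subproblem operators preserve order and fix $u$, the linear one because $L^j\subseteq N^+$. By induction the inner iterates stay above $u$, so their zeros lie outside $N^+$. Thus, with exact solves and initial $w=0$, the iteration number of TLDD differs from $K$ by at most one, for every initial supersolution and every overlap.

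Define the *level* $\theta(x)=\min\{j:x\in L^j\}$, with $\theta=\infty$ on $\mathbb Z^d\setminus N^+$. Let $B_j=\{\theta=j\}$. This set is nonempty exactly when $j<K$. The *entry residual* of $x\in B_j$ is

$$r(x)=-F_x(w^j)>0.$$

The walk has a *record* at time $s\ge1$ if $\theta(X_s)>\theta(X_i)$ for all $i<s$. A walk started in $B_i$ *climbs to* $y\in B_j$ if its first $j-i$ records have levels $i+1,\dots,j$ and the last of them is at $y$. A climb stays in $N^+$.

**Lemma 2.2** *We have $\sum_{x\in B_i}r(x)\le n$ for every $i$. For $i<j$ and $y\in B_j$,*

$$r(y)\le\sum_{x\in B_i}r(x)\,P_x(X\text{ climbs to }y). \tag{2.3}$$

*Proof* If $y\in B_{i+1}$, then $F_y(w^i)\ge0$. By (2.2) and (F1),

$$r(y)\le F_y(w^i)-F_y(w^{i+1})=\sum_{x\in B_i}r(x)\,P_x(X\text{ leaves }L^i\text{ at }y).$$

This is (2.3) for $j=i+1$, and the strong Markov property gives the general case. Summing over $y$ shows that $\sum_{B_i}r$ is nonincreasing in $i$. Finally, $r=f\le1$ on $B_0$. □

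## 3 Upper bounds for loads with negative mean

We begin with three lemmas. The first holds for any function $\theta$.

**Lemma 3.1** *Let $t\ge2$, and let $Y$ count the records that occur in a set $V\subseteq\mathbb Z^d$ up to time $t$. Then $E_xY\le C\sqrt t$. If $V$ is finite, then also*

$$E_xY\le C|V|^{1/d}\quad(d\ge3),\qquad E_xY\le C\sqrt{|V|\log t}\quad(d=2).$$

*Proof* For a set $J$ of positive times, let $\nu_J(y)$ be the probability of a record at $y$ at a time in $J$. Each node carries at most one record.

Take two paths from $x$ that have lengths in $J$ and end with a record at $y$. Follow the first, and then the second backwards. On the resulting closed path, $\theta$ attains its maximum at exactly one time. The closed path therefore determines $y$ and both original paths. Consequently, for every set $Z$,

$$\sum_{y\in Z}\nu_J(y)^2\le\sum_{s\in J+J}P_x(X_s=x,\ X\text{ visits }Z\text{ by time }s). \tag{3.1}$$

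For $d=2$ and $J=[1,t]$, the right side is at most $C\log t$. The Cauchy–Schwarz inequality gives the planar bound.

Now take $J=[T,2T)$ and $Z=\{y:|y-x|\ge i\sqrt T\}$, where $i\ge0$ is an integer. If a closed path of length $s$ visits $Z$, then it or its reversal does so by time $\lfloor s/2\rfloor$. By the Markov property at that time and (F2), the right side of (3.1) is at most $CT^{1-d/2}e^{-ci^2}$.

The shell $i\sqrt T\le|y-x|<(i+1)\sqrt T$ has at most $C(i+1)^dT^{d/2}$ nodes. Applying Cauchy–Schwarz either on every shell, or on $V$ with $i=0$, we get

$$\sum_{y\in V}\nu_J(y)\le C\min\big\{T^{1/2},\ |V|^{1/2}T^{1/2-d/4}\big\}.$$

Sum over the powers of two $T\le t$. The first term gives $C\sqrt t$. For $d\ge3$, using the first term when $T\le|V|^{2/d}$ and the second otherwise gives $C|V|^{1/d}$. □

Let $\tau$ be the exit time from $N^+$, and put

$$R=(\log n)^{1/d},\qquad M=\lceil(\log n)^3\rceil,\qquad a_0=\lceil(4d+4)\log M\rceil.$$

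**Lemma 3.2** *Let $\mu<0$.*

(a) *W.h.p., $E_x\tau\le CR^2$ and $P_x(\tau\ge M)\le n^{-10}$ for all $x$.*

(b) *If $Z\subseteq N$ is deterministic and $|Z|\le M^d$, then w.h.p. $u\le(\log\log n)^2$ on $Z$. The probability tends to one uniformly in $Z$.*

*Proof* Extend $f$ independently to $\mathbb Z^d$. Let $\Pi$ be the transition operator of the walk, and put $v=\sum_{s<t}\Pi^sf$. Then $|v|\le t$ and $f=(I-\Pi)v+\Pi^tf$. Since $Au=f$ on $N^+$, optional stopping gives

$$0\le2d\,u(x)=E_x\sum_{s<\tau}f(X_s)\le2t+E_x\sum_{s<\tau}(\Pi^tf)(X_s). \tag{3.2}$$

By (F2) and (F3),

$$\mathbb P\big(\Pi^tf(y)>\mu/2\big)\le2\exp(-ct^{d/2}).$$

Take $t=\lceil CR^2\rceil$ with $C$ large. W.h.p. $\Pi^tf\le\mu/2$ on $N$, and then (3.2) yields $E_x\tau\le4t/|\mu|$ for all $x$. The Markov property gives $P_x(\tau\ge s)\le Ce^{-cs/R^2}$. As $R^2\le\log n$, this proves (a). It also gives $E_x(\tau-M)^+\le1$.

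Next take $t=\lfloor(\log\log n)^2\rfloor$. At most $(\log n)^C$ nodes lie within distance $M$ of $Z$, so w.h.p. $\Pi^tf\le0$ at all of them. For $x\in Z$, (3.2) then gives $2d\,u(x)\le2t+1$. □

**Lemma 3.3** *Suppose the law has a bounded density. W.h.p. the following holds for every $z\in N$. If $V\subseteq Q(z,M^2)\cap\{\theta\le M\}$, and integers $s_x\ge a_0$ satisfy $r(x)\le e^{-s_x}$ for $x\in V$, then*

$$\sum_{x\in V}s_x\le4\log n.$$

*Proof* Let $\rho$ bound the density. Fix a set $V\subseteq N$, levels $j_x$ and numbers $s_x$. We claim that

$$\mathbb P\big(\theta(x)=j_x,\ r(x)\le e^{-s_x}\text{ for all }x\in V\big)\le\prod_{x\in V}\rho e^{-s_x}. \tag{3.3}$$

Define a modified run by $\tilde w^0=0$ and $\tilde w^{j+1}=\Gamma_{\tilde L^j}f$. A node $x\in V$ belongs to $\tilde L^j$ exactly when $j\ge j_x$. Any other node of $N$ belongs to it when $f(x)+\sum_{y\sim x}\tilde w^j(y)>0$. By induction, $\tilde w^j$ does not depend on the values $f(x)$ with $x\in V$ and $j_x\ge j$.

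On the event in (3.3) the two runs coincide, so

$$0<f(x)+\sum_{y\sim x}\tilde w^{j_x}(y)\le e^{-s_x}\qquad(x\in V).$$

Integrating the indicator of these inequalities over the variables $f(x)$, $x\in V$, in decreasing order of $j_x$ proves (3.3).

If $\sum s_x>4\log n$, the product in (3.3) is at most $n^{-2}\prod\rho e^{-s_x/2}$. Summing over $V$, $(j_x)$ and $(s_x)$, the probability of failure at a given $z$ is at most

$$n^{-2}\Big(1+(M+1)\rho\sum_{s\ge a_0}e^{-s/2}\Big)^{(2M^2+1)^d}\le3n^{-2}.$$

A union bound over $z$ finishes the proof. □

**Theorem 3.4** *Suppose $\mu<0$ and the law has a bounded density. Then w.h.p.*

$$K\le C\sqrt{\log n}\quad(d\ge3),\qquad K\le C\sqrt{\log n}\,\log\log n\quad(d=2).$$

*Proof* Fix a load satisfying the conclusions of Lemmas 3.2(a) and 3.3. Let $\Phi=\sqrt{\log n}$ if $d\ge3$, and $\Phi=\sqrt{\log n}\,\log\log n$ if $d=2$. Put $k=\lceil C_1\Phi\rceil\le M$ with $C_1$ large, and suppose there is a node $z\in B_k$. We show that $k\le C\Phi$ with $C$ independent of $C_1$, which is a contradiction.

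Call a climb *short* if it takes fewer than $M$ steps. A short climb to $y$ stays in $Q(y,M)$. By Lemmas 2.2 and 3.2(a), for $i<\theta(y)<\infty$,

$$r(y)\le n^{-9}+\sum_{x\in B_i\cap Q(y,M)}r(x)\,P_x(\text{short climb to }y). \tag{3.4}$$

*Step 1: all residuals become small.* By Lemma 3.1, the probability of climbing $\ell$ levels from any node is at most

$$P_x(\tau>t)+C\sqrt t/\ell.$$

This is at most $1/2$ for suitable $t\le CR^2$ and $\ell\le CR$. The strong Markov property and (3.4) with $i=0$ give

$$r(y)\le n^{-9}+(2M+1)^d\,2^{-\lfloor\theta(y)/\ell\rfloor}.$$

Hence there is an integer $t_0\le CR\log\log n\le C\Phi$ such that $r\le e^{-a_0}$ on $\{t_0\le\theta<\infty\}$. We may assume $t_0\le k$.

*Step 2: repeated squaring of the residual bound.* Put $a_q=2^qa_0$, and let $p$ be the first index with $a_p\ge\sqrt{\log n}$. Then $a_p\le2\sqrt{\log n}$ and $p\le C\log\log n$. Let $Q_q=Q(z,M^2-qM)$.

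For $q<p$, let $t_{q+1}\le k+1$ be the least integer $t\ge t_q$ such that

$$r\le e^{-a_{q+1}}\quad\text{on }Q_{q+1}\cap\{t\le\theta\le k\}.$$

Set $t_{p+1}=k+1$ and $V_q=Q_q\cap\{t_q\le\theta<t_{q+1}\}$. These sets are disjoint, and $r\le e^{-a_q}$ on $V_q$. Lemma 3.3 gives

$$\sum_{q=0}^pa_q|V_q|\le4\log n. \tag{3.5}$$

Let $q<p$ and suppose $t_{q+1}\ge t_q+2$. By minimality, some $y\in Q_{q+1}$ has level $t_{q+1}-1$ and $r(y)>e^{-2a_q}$. Apply (3.4) with $i=t_q$. We have $r\le1$ on $B_{t_q}$ and $n^{-9}\le e^{-2a_q}/2$. Therefore some $x\in B_{t_q}$ satisfies

$$P_x(\text{short climb to }y)\ge\frac{e^{-2a_q}}{2(2M+1)^d}\ge e^{-3a_q}. \tag{3.6}$$

All records of such a climb lie in $V_q$. Put $\sigma_q=1+|V_q|/a_q$ and

$$\ell_q=\lceil C\sigma_q^{1/d}\rceil\quad(d\ge3),\qquad\ell_q=\big\lceil C\sqrt{\sigma_q\log M}\,\big\rceil\quad(d=2).$$

By Lemma 3.1, we can choose $C$ so that, from any starting node, the probability of making $\ell_q$ records within $M$ steps in a given set of at most $\sigma_q$ nodes is at most $e^{-1}$.

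Divide the levels $t_q+1,\dots,t_{q+1}-1$ into blocks of $\ell_q$ consecutive levels, discarding any remainder. At most $a_q$ blocks contain more than $\sigma_q$ nodes of $V_q$. By the strong Markov property at the records that end the blocks, each other block contributes a factor of at most $e^{-1}$ to the probability in (3.6). There are therefore at most $4a_q$ blocks. Hence

$$t_{q+1}-t_q\le Ca_q\ell_q,$$

and this also holds when $t_{q+1}\le t_q+1$.

For $d\ge3$, (3.5) and the geometric growth of $a_q$ give

$$t_p-t_0\le C\sum_{q<p}\Big(a_q+a_q^{1-2/d}(\log n)^{1/d}\Big)\le C\sqrt{\log n}.$$

For $d=2$, (3.5) and Cauchy–Schwarz give

$$t_p-t_0\le C\sqrt{\log M}\sum_{q<p}\Big(a_q+\sqrt{a_q|V_q|}\Big)\le C\sqrt{p\log M\log n}\le C\Phi.$$

*Step 3: the last levels.* Lemma 3.3 with $V=\{z\}$ shows that $r(z)\ge n^{-5}$. If $t_p<k$, then (3.4) shows that a short climb from $B_{t_p}$ to $z$ exists. Its $k-t_p$ records lie in $V_p$, because $Q(z,M)\subseteq Q_p$. By (3.5),

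$$k-t_p\le|V_p|\le4\sqrt{\log n}.$$

The three steps together give $k\le C\Phi$. □

## 4 Lower bounds for loads with negative mean

We construct small patterns on which the algorithm is slow. The next lemma shows that such a pattern appears in the grid and is not disturbed by its surroundings.

Fix $\delta>0$ with $\mathbb P(f(x)\le-\delta)>0$, and put $\omega=3+\lceil\sqrt{2d/\delta}\,\log\log n\rceil$. The *wall* of a set $H$ consists of the nodes outside $H$ within $\ell^\infty$-distance $\omega$ of $H$.

**Lemma 4.1** *Let $\mu<0$. Let $H\subset\mathbb Z^d$ have diameter at most $\log n$ and wall $Z$, and let $\mathcal E$ be an event determined by the load on $H$. Assume that*

$$\mathbb P(\mathcal E)\ge n^{-1/4},\qquad\mathbb P(f\le-\delta\text{ on }Z)\ge n^{-1/4}.$$

*Assume also that on $\mathcal E$, Algorithm 2.1 on $H$ takes at least $k$ steps and*

$$\sum_{y\sim x}u_H(y)\le\delta\qquad(x\notin H). \tag{4.1}$$

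*Then w.h.p. $K\ge k$.*

*Proof* Place at least $cn/(\log n)^d$ disjoint translates of $H\cup Z$ in $N$. Call a translate *marked* if $\mathcal E$ holds there and $f\le-\delta$ on its wall. The number of marked translates is binomial, with mean $\beta\to\infty$.

Condition on one translate being marked, and denote it again by $H\cup Z$. Let $u'=u_{N\setminus H}$. It does not depend on the load on $H$, it is nondecreasing in $f$, and $u'\le u$ for every load. The conditioning makes the load on $Z$ stochastically smaller. By Lemma 3.2(b), with conditional probability $1-o(1)$,

$$u'\le(\log\log n)^2\quad\text{on }Z. \tag{4.2}$$

The expected number of marked translates violating (4.2) is thus $o(\beta)$. By the inequalities of Markov and Chebyshev, w.h.p. some marked translate satisfies (4.2). Fix one.

Suppose $u'(x)>0$ at a node $x$ within $\ell^\infty$-distance $2$ of $H$. On $\{u'>0\}\cap Q(x,\omega-3)\subseteq Z$, the function

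$$y\mapsto u'(y)-\frac{\delta}{2d}|y-x|^2$$

is subharmonic. It is positive at $x$, and hence at some exterior neighbour $y$ of that set. Then $u'(y)>0$, so $|y-x|_\infty=\omega-2$ and $y\in Z$. It follows that $u'(y)>\delta(\omega-2)^2/(2d)$, contradicting (4.2).

Thus $u'$ vanishes within distance $2$ of $H$. By (4.1), $u'+u_H$ is a supersolution on $N$. Therefore $u$, and with it every $w^j$, vanishes at all exterior neighbours of $H$. The run on $N$, restricted to $H$, is then the run on $H$. □

**Theorem 4.2** *Suppose $\mu<0$ and the law has a density that is bounded below by a positive constant near $0$. Then w.h.p.*

$$K\ge c\sqrt{\log n}\quad(d\ge3),\qquad K\ge c\sqrt{\log n\,\log\log n}\quad(d=2).$$

*Proof* Choose $\delta$ so that the density is bounded below on $(-2\delta,2\delta)$. Let $H$ be connected, with $0\in H$ and $|H|\ge2$, and put $g=\Gamma_H(0,\cdot)$. Let $\mathcal E$ be the event

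$$\frac\delta2<f(0)<\delta,\qquad-\frac{\delta\,g(y)}{2|H|^2}<f(y)<0\quad(y\in H\setminus\{0\}).$$

By (F1) and the strong Markov property at the first visit to $y$,

$$g(x)\ge\frac{g(y)}{\Gamma_H(y,y)}\,\Gamma_H(y,x)\ge\frac{g(y)}{|H|}\,\Gamma_H(y,x).$$

On $\mathcal E$ this implies $0<\Gamma_Hf\le\delta g$ throughout $H$. Thus $u_H=\Gamma_Hf$ is positive on $H$, and (4.1) follows from (F1).

Only the origin has positive load, so by (2.1) a node $y$ cannot enter before level $|y|_1$. The algorithm on $H$ therefore takes at least $\max_{y\in H}|y|_1$ steps. Moreover,

$$\log\frac1{\mathbb P(\mathcal E)}\le C|H|\log|H|+\sum_{y\in H}\log\frac1{g(y)}. \tag{4.3}$$

For $d\ge3$, let $H$ be a straight segment of length $k$ starting at $0$. Then $g\ge(2d)^{-k-1}$ on $H$, and (4.3) is at most $Ck^2$. Take $k=\lfloor c\sqrt{\log n}\rfloor$ with $c$ small. The wall has $O(k\omega^d)=o(\log n)$ nodes, so Lemma 4.1 applies.

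For $d=2$, let $W=2^J$ and $\varphi(i)=W2^{-|i|/W}$. Take the two-sided horn

$$H=\{(i,j)\in\mathbb Z^2:|i|\le JW,\ |j|\le\varphi(i)\}.$$

Its $i$th column has at most $3\varphi(i)$ nodes, so $|H|\le CW^2$. For $y\in H\setminus\{0\}$, let $\eta(y)$ be the distance from $y$ to the complement of $H\setminus\{0\}$. Since $\varphi$ is $1$-Lipschitz and $\varphi(\pm JW)=1$,

$$\eta(i,j)\ge c\min\{|i|+|j|,\ 1+\varphi(i)-|j|\}.$$

The function $g$ is positive and harmonic on $H\setminus\{0\}$. For neighbours $y,y'$ in this set,

$$|\log g(y')-\log g(y)|\le C/\eta(y). \tag{4.4}$$

For large $\eta(y)$, this follows from the difference estimate $|g(y')-g(y)|\le Cg(y)/\eta(y)$ for positive harmonic functions [13, Section 6.3]. For bounded $\eta(y)$, it follows from $1/4\le g(y')/g(y)\le4$.

We have $g\ge1/16$ at the origin and its neighbours. Sum (4.4) along the horizontal axis and then along the $i$th column, starting from a neighbour of the origin. This gives

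$$\log\frac1{g(i,j)}\le C\Big(\log W+\sum_{s=0}^{|i|}\frac1{\varphi(s)}\Big)\le C\big(\log W+2^{|i|/W}\big).$$

Hence (4.3) is at most

$$CW^2\log W+C\sum_{|i|\le JW}\varphi(i)\,2^{|i|/W}\le CW^2\log W.$$

Let $W$ be the largest power of two with $W^2\log W\le c\log n$, where $c$ is small. The wall has $O(JW\omega^2)=o(\log n)$ nodes. Lemma 4.1 now gives

$$K\ge JW\ge c\sqrt{\log n\,\log\log n}.\qquad\square$$

The two load values used in [1] allow residuals to vanish exactly, and this makes the algorithm slower.

**Theorem 4.3** *Let $d=2$. Suppose $f(x)=1/2$ with a fixed probability in $(0,1/2)$, and $f(x)=-1/2$ otherwise. Then w.h.p. $K\ge c\log n/\log\log n$.*

*Proof* Rescale the load to $\pm1$ and take $\delta=1$. Let

$$H=\{(i,0):-2\le i\le2k+1\}\cup\{(2i,\pm1):0\le i\le k\}.$$

Let $\mathcal E$ be the event that $f=-1$ at the nodes $x_i=(2i,0)$, $0\le i\le k$, and $f=1$ elsewhere on $H$.

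In the run on $H$, the iterate $w^1$ equals $1/3$ at $(-2,0)$ and $(-1,0)$, and $1/4$ at the other nodes with positive load. Thus $-F(w^1)$ equals $1/12$ at $x_0$ and vanishes elsewhere on $H$. When $x_i$ enters, the value at $(2i+1,0)$ increases strictly, while the values farther right do not change. So $x_0,\dots,x_k$ enter one at a time.

Also $u_H=w^1+\frac1{12}\Gamma_H(x_0,\cdot)$, so the left side of (4.1) is at most $3/4+1/12<1$. The set $H$ and its wall together have $O((k+\omega)\omega)$ nodes. Lemma 4.1 applies with $k=\lfloor c\log n/\log\log n\rfloor$ and $c$ small. □

## 5 Loads with positive mean in the plane

No density is needed in this case.

**Lemma 5.1** *Let $d=2$, let $s\ge1$ be an integer, and suppose that $D=Q(x,s)\subseteq N$ and $(\Gamma_Df)(x)>0$. Then*

$$\theta(x)\le\frac{Cs^3}{(\Gamma_Df)(x)}.$$

*Proof* By Lemma 2.1 it suffices to consider the run on $D$, and all notation in this proof refers to that run. For $j\le\theta(x)$ we have $w^j(x)=0$, and hence

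$$(\Gamma_Df)(x)=-\big(\Gamma_DF(w^j)\big)(x)\le\sum_{y\in B_j}\Gamma_D(x,y)\,r(y).$$

Summing over $j$ gives

$$\theta(x)\,(\Gamma_Df)(x)\le\|\Gamma_D(x,\cdot)\|_2\,\|r\|_2.$$

The standard estimate $\Gamma_D(x,y)\le C\log\big(4s/(1+|x-y|)\big)$ [13] implies

$$\|\Gamma_D(x,\cdot)\|_2\le Cs. \tag{5.1}$$

Let $v_j=w^{j+1}-w^j$. It is supported in $L^j$. The vector $Av_j$ equals $r$ on $B_j$ and vanishes on the rest of $L^j$. The increments $v_j$ are therefore $A$-orthogonal. Since $\|A\|\le8$ and $u_D\le\Gamma_D1\le Cs^2$,

$$\|r\|_2^2\le8\sum_jv_j^TAv_j=8u_D^TAu_D=8f^Tu_D\le Cs^4.\qquad\square$$

**Theorem 5.2** *Let $d=2$, $\mu>0$ and $\mathbb P(f(x)\le0)>0$. Then w.h.p.*

$$c\sqrt{\log n}\le K\le C\sqrt{\log n}.$$

*Proof* Let $s=\lceil C_2\sqrt{\log n}\rceil$. For $D=Q(x,s)\subseteq N$ we have $\sum_y\Gamma_D(x,y)\ge cs^2$. By (5.1) and (F3), $(\Gamma_Df)(x)\ge cs^2$ except with probability $2e^{-cs^2}$, which is at most $n^{-2}$ for large $C_2$. By Lemma 5.1, w.h.p. the square $D_0=\{s+1,\dots,m-s\}^2$ lies in $L^{j_0}$ for some $j_0\le Cs$.

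Enlarge this square by one row or column at a time, obtaining rectangles $D_0\subset\dots\subset D_{4s}=N$. We claim that w.h.p.

$$\Gamma_{D_i}f>1\quad\text{on }D_i,\qquad0\le i\le4s. \tag{5.2}$$

Let $x\in D_i$ have distances $\xi_1,\xi_2$ from the complement of $D_i$ in the two coordinate directions. Put $\xi=\max\{\xi_1,\xi_2\}\le(m+1)/2$. The sum $\gamma=\sum_y\Gamma_{D_i}(x,y)$ is the mean exit time of the continuous-time walk with rate one per edge. Its coordinates are independent. By the one-dimensional survival estimate, coordinate $l$ stays in its interval until time $t\in[\xi^2,4m^2]$ with probability at least $c\xi_l/\sqrt t$. Integrating in $t$ gives

$$\gamma\ge c\,\xi_1\xi_2\log(2m/\xi)\ge c\min\{\xi_1,\xi_2\}\,(\xi+\log m).$$

In particular $\mu\gamma/2>1$. By (F1), $\sum_y\Gamma_{D_i}(x,y)^2\le\gamma\min\{\xi_1,\xi_2\}$. So (F3) shows that (5.2) fails at $x$ with probability at most $2e^{-c(\xi+\log m)}$. Each rectangle has at most $8\xi$ nodes with a given value of $\xi$. The total failure probability is $O(sm^{-c})$, which proves (5.2).

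If $D_i\subseteq L^j$ and $i<4s$, the maximum principle gives $w^{j+1}\ge\Gamma_{D_i}f>1$ on $D_i$. Then $D_{i+1}\subseteq L^{j+1}$ by (2.1). Consequently $N^+=N$ and $K\le j_0+4s+1$.

For the lower bound, place at least $cn/\log n$ disjoint squares $Q(x,k)$ in $N$, where $k=\lfloor c\sqrt{\log n}\rfloor$ and $c$ is small. Independently, each has $f\le0$ throughout with probability at least $n^{-1/2}$. W.h.p. one of them does. By (2.1) its centre has level at least $k$, and this level is finite because $N^+=N$. □

**Concluding remark** Under the assumptions of Theorems 3.4 and 5.2, TLDD finds the exact solution after at most $(\log n)^{1/2+o(1)}$ iterations with high probability, compared with the general bound $n$. These results are asymptotic and assume exact subproblem solves. For negative mean in the plane, we have not closed the factor $\sqrt{\log\log n}$ between Theorems 3.4 and 4.2. We also have no matching upper bound for Theorem 4.3, and our arguments do not cover mean zero.
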